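\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\cL}{\mathcal{L}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sech}{sech}

\title{Non-Convergence of Gradient Descent for Neural Networks at Every Constant Learning Rate, and the Exact Decay Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that gradient descent on neural networks needs learning rate decay, and we determine how much. For a two-layer tanh network of any width, trained with cross-entropy on two inputs, the gradient fails to converge to zero for every constant learning rate and almost every initialization. At depth $L$, a small multiple of the schedule $t^{-\gamma}$, $0\le\gamma\le1$, gives the standard descent guarantee on every smooth network and dataset if and only if $\gamma\ge1-1/L$. Below this threshold, on a four-point regression problem with a SiLU unit, every multiple of the schedule fails to converge at low loss from almost every initialization. In particular, the Robbins--Monro conditions are insufficient from depth three onward. Finally, under an arbitrarily small random perturbation of the learning rate, we bound the geometric mean of the sharpness for networks of any width and depth. It follows that two-layer GELU, SiLU and softplus regression networks cannot converge to a stationary point at infinity without decay, on any dataset whose inputs positively span the input space.
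\end{abstract}

\section{Introduction}

The usual remedy for a training run that does not converge is a smaller learning rate. For functions with a Lipschitz gradient this is a theorem: every small enough constant learning rate drives the gradient to zero. Neural network losses do not have Lipschitz gradients, and their weights can diverge during training, so the theorem does not apply to them.

\citet{mu} recently obtained a guarantee for all smooth feedforward networks, datasets and initializations. At depth $L$ they take a learning rate of order $\norm{W_t}^{-(2L-2)}$ and prove that the smallest squared gradient norm is $O(T^{-1/L})$. This learning rate tends to zero whenever the weights diverge. Their work therefore leaves a basic question. \emph{Does gradient descent converge on every neural network once a constant learning rate is small enough? If not, how fast must the learning rate decay?}

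The failure of a descent lemma does not answer this question. Gradient descent often converges while violating its descent lemma, because oscillations steer it toward flatter regions \citep{cohen,damian}. A negative answer has to exclude this escape, along with convergence to saddles and to plateaus at infinity. It also has to work for arbitrarily small learning rates on one fixed problem.

In this work, we give such an answer using standard activations and losses. Our contributions are as follows.
\begin{itemize}
\item We give one dataset on which a two-layer tanh network fails to converge for \emph{every width, every constant learning rate and almost every initialization} (Theorem~\ref{thm:constant}). Almost every run with bounded loss has mean curvature tending to exactly $2/\eta$ (Corollary~\ref{cor:eos}).
\item We show that the critical decay exponent at depth $L$ is exactly $1-1/L$ (Theorem~\ref{thm:threshold}). The schedule $1/\sqrt t$ is therefore sufficient at depth two and insufficient at every larger depth.
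\item We prove a sharpness bound for networks of any width and depth when the learning rate is slightly randomized (Theorem~\ref{thm:cap}). For two-layer GELU, SiLU and softplus networks, it extends the obstruction to all datasets that have a spanning property and an unattained infimum (Corollary~\ref{cor:general}).
\end{itemize}

\section{Related Work}

\paragraph{Convergence with a constant learning rate.}
Small constant learning rates converge for very wide networks near initialization \citep{du19,allenzhu}, and under width and dissipativity conditions beyond that regime \citep{wang}. They also converge for definable losses with bounded gradient flow trajectories \citep{josz}. For logistic regression they converge on every dataset, even when the weights diverge \citep{ji}. Theorem~\ref{thm:constant} shows that one hidden layer destroys this last property, whatever its width.

\paragraph{Diverging weights.}
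\citet{kranz} prove that gradient flow diverges for a broad class of networks and targets. They identify the lack of control over the Hessian as the obstacle to a theory for gradient descent. \citet{do} study the direction of diverging flows. \citet{patel} construct functions on which gradient descent with diminishing learning rates diverges. Our counterexamples are training losses of standard networks, and they locate the threshold within that class.

\paragraph{Unstable points and the edge of stability.}
Stable manifold arguments show that gradient descent almost never converges to a strict saddle \citep{lee} or to a finite minimum with sharpness above $2/\eta$ \citep{ahn}. We use the classical invariant cone idea behind these results at infinity, where there is no limit point at which to linearize. \citet{mulayoff} use stability to restrict the minima reachable by two-layer ReLU networks, and Lemma~\ref{lem:coercive} is in the same spirit. An exact identity for the change in loss forces the mean curvature to $2/\eta$ when the loss is bounded and the squared steps are not summable \citep{ahn,litman}. We prove this non-summability for all learning rates and widths on one problem.

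\paragraph{Comparison with \citet{mu}.}
We adopt their setting. The sufficiency half of Theorem~\ref{thm:threshold} is a short consequence of their smoothness bound. The negative results do not rely on their analysis. As a by-product, Corollary~\ref{cor:tight} shows that the exponent $1/L$ cannot be improved for their algorithm.

\section{Setup}

Let $W=(w_1,\dots,w_L)\in\R^N$ collect the weight matrices, where $L\ge2$, and let $\norm{\cdot}$ be the Euclidean norm. The scalar-output network and its training loss are
\[
F(x;W)=\sigma_L\big(w_L\,\sigma_{L-1}(\cdots w_2\,\sigma_1(w_1x))\big),
\qquad
\cL(W)=\frac1n\sum_{i=1}^nJ_i(F_i),\quad F_i=F(x_i;W).
\]

\begin{assumption}\label{ass}
Each $\sigma_\ell$ is Lipschitz and has a Lipschitz derivative. Each $J_i$ is nonnegative and has a Lipschitz derivative.
\end{assumption}

Under this assumption, \citet[Lemma 4.5]{mu} give a constant $K$ such that for all $W,W'$,
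\begin{equation}\label{eq:smooth}
\norm{\nabla\cL(W')-\nabla\cL(W)}\le K\big(1+\cL(W)^{1/2}\big)\big(1+\norm W+\norm{W'}\big)^{2L-2}\norm{W'-W}.
\end{equation}

Write $s(z)=1/(1+e^{-z})$. The SiLU activation is $zs(z)$. Mean squared error (MSE) is $J_i(z)=(z-y_i)^2$, and binary cross-entropy (BCE) is $J_i(z)=\log(1+e^z)-y_iz$ with $y_i\in[0,1]$. We call a problem \emph{standard} if it uses one of these losses and each activation is linear, tanh, sigmoid, softplus, GELU or SiLU. Standard problems are real analytic and satisfy Assumption~\ref{ass}. Their \emph{sharpness} $S(W)$ is the operator norm of $\nabla^2\cL(W)$.

Gradient descent is the iteration $W_{t+1}=\Phi_{\eta_t}(W_t)$, where $\Phi_\eta(W)=W-\eta\nabla\cL(W)$. We set
\[
g_t=\nabla\cL(W_t),\qquad \tau_T=\sum_{t<T}\eta_t,\qquad G_T=\frac1{\tau_T}\sum_{t<T}\eta_t\norm{g_t}^2 .
\]
Descent analyses, including that of \citet{mu}, establish
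\begin{equation}\label{eq:guarantee}
\cL(W_t)\le\cL(W_0)\ \text{ for all }t,\qquad\text{and}\qquad \sum_{t\ge0}\eta_t\norm{g_t}^2<\infty .
\end{equation}
This gives $\min_{t<T}\norm{g_t}^2\le G_T=O(1/\tau_T)$. The terms ``null'' and ``almost every'' refer to Lebesgue measure, so our results cover every random initialization with a density.

\section{Analyses}

Proofs that are not given in this section appear in Appendix~\ref{app:proofs}.

\subsection{Constant learning rates}

\paragraph{Problem A.}
Take a tanh layer of width $m\ge1$ followed by a linear output,
\[
F(x;W)=\sum_{j=1}^ma_j\tanh(b_jx).
\]
Train it with BCE on $(x_1,y_1)=(1,\tfrac12)$ and $(x_2,y_2)=(2,1)$. The same loss arises from the four binary examples $(1,0),(1,1),(2,1),(2,1)$.

The second label asks for $F_2\to\infty$. The first asks for $F_1\to0$, where the loss retains its curvature. The two demands are linked by
\[
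Q(W)=\max_j|a_j|\sech^2b_j=\max_j\Big|\frac{\partial F_1}{\partial b_j}\Big|,
\]
because $|F_2-F_1|\le mQ$. Fitting the data therefore makes the landscape arbitrarily sharp at every width. We first show that a converging run has only two possible destinations.

\begin{lemma}\label{lem:dichotomy}
In Problem A, suppose $\eta_t=\eta$ and $g_t\to0$. Then either $Q(W_t)\to0$, or $Q(W_t)\to\infty$ and $F_1(W_t)$ is bounded.
\end{lemma}

At the sharp destination, a small gradient forces the Hessian to be nearly of rank one. This gives a direction that expands forever.

\begin{lemma}\label{lem:sharp}
For every $\eta>0$, the initializations for which $g_t\to0$ and $Q(W_t)\to\infty$ form a null set.
\end{lemma}

At the flat destination, every neuron vanishes or saturates. The saturated neurons preserve an order among themselves, and the leading one must move back out of saturation.

\begin{lemma}\label{lem:flat}
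For every $\eta>0$, the initializations for which $g_t\to0$ and $Q(W_t)\to0$ form a null set.
\end{lemma}

Together, the three lemmas prove our first main result.

\begin{theorem}\label{thm:constant}
In Problem A, for every width $m\ge1$, every constant learning rate $\eta>0$ and almost every $W_0$,
\[
\limsup_{t\to\infty}\norm{\nabla\cL(W_t)}>0 .
\]
In particular, \eqref{eq:guarantee} fails.
\end{theorem}

Define the curvature along step $t$ by
\[
\kappa_t=\frac2{\norm{g_t}^2}\int_0^1(1-z)\,\ip{g_t}{\nabla^2\cL(W_t-z\eta g_t)\,g_t}\,dz .
\]
Taylor's formula gives $\cL(W_T)-\cL(W_0)=\frac{\eta^2}2\sum_{t<T}\norm{g_t}^2(\kappa_t-2/\eta)$, as in \citet{ahn} and \citet{litman}. Dividing by $\sum_{t<T}\norm{g_t}^2$, which diverges by Theorem~\ref{thm:constant}, yields the following.

\begin{corollary}\label{cor:eos}
In Problem A, for every $m$, every $\eta>0$ and almost every $W_0$, either the loss is unbounded or
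\[
\lim_{T\to\infty}\frac{\sum_{t<T}\norm{g_t}^2\kappa_t}{\sum_{t<T}\norm{g_t}^2}=\frac2\eta .
\]
\end{corollary}

\subsection{Decaying learning rates}

Under \eqref{eq:guarantee}, the Cauchy--Schwarz inequality gives $\norm{W_t}^2=O(\tau_t)$. By \eqref{eq:smooth}, the sharpness is then $O(\tau_t^{L-1})$. For $\eta_t\propto t^{-\gamma}$, the product $\eta_t\tau_t^{L-1}$ is bounded exactly when $\gamma\ge1-1/L$. To show that this threshold is real, we need a problem whose sharpness grows almost this fast.

\paragraph{Problem B.}
Fix $\beta\in(0,1/8]$. Take input dimension two and $L$ layers of width one. The first activation is SiLU, denoted $\sigma$, and the others are linear. With $e_1,e_2$ the standard basis of $\R^2$, train with MSE on
\[
(e_1,1),\qquad((1+\beta)e_1,0),\qquad(e_2,0),\qquad(-e_2,0).
\]
Write $w_1=(u,v)$ and $P=w_2\cdots w_L$. Then $F_1=P\sigma(u)$, $F_2=P\sigma((1+\beta)u)$, and
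\begin{equation}\label{eq:lossB}
\cL=\tfrac14\big[(F_1-1)^2+F_2^2+P^2\omega(v)\big],
\qquad
\omega(v)=\sigma(v)^2+\sigma(-v)^2=\tfrac{v^2}2\big(1+\tanh^2\tfrac v2\big).
\end{equation}
The infimum is zero. It is approached by taking $v=0$, $P=1/\sigma(u)$ and $u\to-\infty$.

Let $\lambda=\sigma'/\sigma$. For $2\le\ell\le L$ and $u\le-4$, define
\[
Z_\ell(W)=\frac{w_\ell^2-v^2}2+\int_u^{-4}\frac{dz}{\lambda(z)} .
\]
This is modeled on known conserved quantities of gradient flow \citep{du18,zhao}. The second data point breaks the conservation in a definite direction.

\begin{lemma}\label{lem:drive}
In Problem B, suppose $\cL(W)\le1/16$. Then $u<-4$, $|v|\le1$, $|u|\le2\log(2|P|)$, and
\begin{align}
-\ip{\nabla Z_\ell}{\nabla\cL}&\ge\tfrac\beta{16}|P|^{-4\beta}\qquad(2\le\ell\le L),\label{eq:drive}\\
\norm{\nabla\cL}&\ge\tfrac\beta{64}|P|^{-4\beta-1/(L-1)}.\label{eq:gradlower}
\end{align}
Moreover, $\nabla^2Z_\ell\succeq-I$ and $Z_\ell\le w_\ell^2/2+2|u|$ on the half-space $u\le-4$.
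\end{lemma}

By \eqref{eq:drive}, every $w_\ell^2$ grows almost linearly in $\tau_t$ unless the gradients are large. Below the threshold, this growth makes the coordinate $v$ permanently unstable. This leads to our second main result.

\begin{theorem}\label{thm:threshold}
Let $L\ge2$ and $\eta_t=c(t+1)^{-\gamma}$ with $0\le\gamma\le1$.
\begin{enumerate}
\item[(i)] Suppose $\gamma\ge1-1/L$. For every problem of depth $L$ satisfying Assumption~\ref{ass} and every bounded set of initializations, there is $c_0>0$ such that for all $0<c\le c_0$ the loss is nonincreasing and $G_T\le2\cL(W_0)/\tau_T$.
\item[(ii)] Suppose $\gamma<1-1/L$. There is $\beta=\beta(L,\gamma)$ such that in Problem B, for every $c>0$ and almost every $W_0$, either $\cL(W_t)>1/16$ for infinitely many $t$, or
\[
\limsup_{T\to\infty}\frac{G_T}{T^{\gamma/2}}=\infty\quad\text{if }\gamma>0,
\qquad\qquad
\limsup_{t\to\infty}\norm{g_t}>0\quad\text{if }\gamma=0 .
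\]
In particular, for every $c>0$, \eqref{eq:guarantee} fails from almost every point of the nonempty open set $\{\cL<1/16\}$.
\end{enumerate}
\end{theorem}

For $L\ge3$, part (ii) includes exponents $\gamma>1/2$. These schedules satisfy the Robbins--Monro conditions $\sum\eta_t=\infty$ and $\sum\eta_t^2<\infty$, which guarantee convergence for nonnegative functions with Lipschitz gradients \citep{bertsekas}.

The learning rate of \citet{mu} keeps the loss nonincreasing and gives $\norm{W_t}^{2L-2}=O(t^{(L-1)/L})$; see their Lemma 4.7 and the proof of their Theorem 4.8. Since $|P|\le\norm W^{L-1}$, inequality \eqref{eq:gradlower} also shows that their rate has the right exponent.

\begin{corollary}\label{cor:tight}
In Problem B with $\cL(W_0)\le1/16$, the algorithm of \citet{mu} satisfies $\min_{t<T}\norm{g_t}^2=\Omega(T^{-1/L-4\beta})$.
\end{corollary}

\subsection{General networks and datasets}

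We now allow any standard problem, at the price of a small randomization. Fix $\delta\in(0,1]$ and a deterministic schedule $\bar\eta_t>0$, and let
\begin{equation}\label{eq:jitter}
\eta_t=\xi_t\bar\eta_t,\qquad \xi_0,\xi_1,\dots\ \text{ independent and uniform on }[1,1+\delta].
\end{equation}
A very sharp step expands volume by a large factor, whereas the gradient descent map can fold space only a bounded number of times. Comparisons of volume growth with folding are classical in dynamical systems \citep{ruelle}. The randomization keeps Hessian eigenvalues near $1/\eta_t$ from cancelling the expansion.

\begin{theorem}\label{thm:cap}
For every standard problem and every $\delta\in(0,1]$, there is a constant $C$ with the following property. For every schedule \eqref{eq:jitter} and almost every $W_0$, almost surely
\[
\sup_{T\ge1}\Big[\sum_{t<T}\log\big(1+\bar\eta_tS(W_t)\big)-CT-(N+1)\log\big(1+\norm{W_T}\big)\Big]<\infty .
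\]
\end{theorem}

Thus the geometric mean of $1+\bar\eta_tS(W_t)$ stays bounded unless the weights grow faster than exponentially. The first consequence extends Problem A to every depth.

\begin{corollary}\label{cor:deep}
In Problem A, insert any number of linear layers of any widths after the tanh layer, and use \eqref{eq:jitter} with $\bar\eta_t=\eta$. For almost every $W_0$, almost surely, either $g_t$ is unbounded or the predictions $(s(F_1),s(F_2))$ do not converge to the labels.
\end{corollary}

For general datasets, call an example \emph{curved} if the loss is MSE, or if the loss is BCE and $0<y_i<1$. The second case describes an input that occurs with conflicting labels.

\begin{assumption}\label{ass:span}
The network has two layers, any width, a GELU, SiLU or softplus hidden activation, and a linear output. The loss is MSE or BCE. For every $b\ne0$, some curved example has $\ip b{x_i}>0$.
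\end{assumption}

For MSE, the last condition holds whenever the inputs are centered and span the input space.

\begin{lemma}\label{lem:coercive}
Under Assumption~\ref{ass:span}, for every $M$ there is $C_M$ such that $\norm W^2\le C_M(1+S(W))$ whenever $\cL(W)\le M$.
\end{lemma}

\begin{corollary}\label{cor:general}
Suppose Assumption~\ref{ass:span} holds and use \eqref{eq:jitter} with bounded $\bar\eta_t$. For almost every $W_0$, the following hold almost surely.
\begin{enumerate}
\item[(i)] If the loss is bounded, then $\sum_{t<T}\log(1+\bar\eta_t\norm{W_t}^2)=O(T)$. For constant $\bar\eta_t$, this excludes $\norm{W_t}\to\infty$.
\item[(ii)] If $\bar\eta_t$ is constant and $\cL^*=\inf\cL$ is not attained, then $\cL(W_t)\not\to\cL^*$. Moreover, for a constant $\varepsilon_0>0$ that depends only on $\cL$, either $\cL(W_t)>\cL^*+\varepsilon_0$ infinitely often or $\liminf_TG_T>0$.
\end{enumerate}
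\end{corollary}

Part (i) says that the scaling $\eta_t\lesssim\norm{W_t}^{-2}$, which \citet{mu} impose at depth two, is necessary in geometric mean. Part (ii) applies to overparametrized classification. Indeed, if the network can produce every vector of $n$ logits and some label equals $0$ or $1$, then the BCE infimum is not attained.

\section{Conclusion}

No constant learning rate guarantees that gradient descent converges on a neural network, and increasing the width does not repair this. Among power-law schedules, depth $L$ requires exactly the decay $t^{-(1-1/L)}$. The obstruction is that some networks can fit their data only by becoming arbitrarily sharp, and gradient descent can follow them only with a shrinking learning rate.

\section{AI Use Statement}

The results and text of this paper were produced by an AI system. The proofs have not been formally verified, and no experiments were run.

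\appendix

\section{Additional Discussion}

Each result has a limit. Theorem~\ref{thm:constant} concerns the whole sequence of gradients and does not exclude a subsequence tending to zero. Theorem~\ref{thm:threshold} is a worst-case statement, its hard instance has linear upper layers, and we do not determine which alternative in part (ii) occurs. The constant in Theorem~\ref{thm:cap} depends on the network and the dataset, and we do not know whether the randomization can be removed. Theorems~\ref{thm:constant} and~\ref{thm:threshold} use no randomization.

\section{Proofs}\label{app:proofs}

\subsection{Helper Lemmas}

\begin{lemma}\label{lem:null}
In Problems A and B, for every $\eta>0$, the preimage of a null set under $\Phi_\eta$ is null.
\end{lemma}

\begin{proof}
We first check that $\inf S=0$. In Problem A, fix $a_j=R$ for all $j$ and let every $b_j\to\infty$. Then $S\to m\,s'(mR)$, which tends to zero as $R\to\infty$. In Problem B, set $v=w_2=\dots=w_L=0$ and let $u\to-\infty$. Then every entry of the Hessian tends to zero.

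Hence the analytic function $\det(I-\eta\nabla^2\cL)$ is not identically zero, and it vanishes only on a null set. The complement of that set is covered by countably many open sets on which $\Phi_\eta$ is a diffeomorphism.
\end{proof}

\begin{lemma}\label{lem:cone}
Let $E\subseteq\R^N$ be closed. Suppose that for every $W\in E$ there is a cone with nonempty interior such that $W+\Delta\notin E$ for all small nonzero $\Delta$ in the cone. Then $E$ is null.
\end{lemma}

\begin{proof}
No point of $E$ is a Lebesgue density point of $E$.
\end{proof}

\begin{lemma}\label{lem:tame}
A standard loss $\cL$ has finitely many critical values. Moreover, there is an integer $D\ge1$ such that for all $\eta>0$ and $V\in\R^N$, at most $D$ points $W$ satisfy $\Phi_\eta(W)=V$ and $\det(I-\eta\nabla^2\cL(W))\ne0$.
\end{lemma}

\begin{proof}
The loss is definable in the structure generated by Pfaffian functions, which is o-minimal \citep{wilkie}; see also \citet{kranz}. We use two properties of such structures \citep[Chapter 3]{dries}. A definable subset of $\R$ is a finite union of points and intervals, and the members of a definable family have a uniformly bounded number of connected components.

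The set of critical values is definable, and it is null by Sard's theorem, so it is finite. The sets in the second claim form a definable family indexed by $(\eta,V)$. Each is discrete by the inverse function theorem.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:dichotomy}}

In Problem A, put $r_1=s(F_1)-\frac12$ and $r_2=s(F_2)-1<0$, so that
\[
2\nabla\cL=r_1\nabla F_1+r_2\nabla F_2 .
\]
Define
\[
h_j=\tanh b_j,\qquad p_j=1-h_j^2,\qquad k_j=\frac2{1+h_j^2}\in(1,2],\qquad l_j=k_j^2-k_j\in(0,2].
\]
The double-angle formula gives $\tanh2b_j=k_jh_j$ and $2\sech^22b_j=l_jp_j$. Therefore
\begin{equation}\label{eq:partials}
2\,\partial_{a_j}\cL=h_j(r_1+k_jr_2),\qquad 2\,\partial_{b_j}\cL=a_jp_j(r_1+l_jr_2),
\end{equation}
and
\begin{equation}\label{eq:gap}
|F_2-F_1|=\Big|\sum_ja_jp_j\frac{h_j}{1+h_j^2}\Big|\le mQ .
\end{equation}
Since $\log p_j$ is $2$-Lipschitz in $b_j$ and $p_j\le1$, the function $\log(1+Q)$ is Lipschitz in $W$.

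\emph{Claim.} Along any sequence of points with $\nabla\cL\to0$ and $\liminf Q>0$, we have $Q\to\infty$ and $F_1$ is bounded.

It suffices to prove this after passing to a subsequence, since the argument then applies inside every subsequence. So assume that $r_1,r_2,h_1,\dots,h_m$ converge and that $Q=|a_j|p_j$ for a fixed $j$. The second identity in \eqref{eq:partials} gives $r_1+l_jr_2\to0$.

If $r_2\to0$, then $r_1\to0$. Thus $F_1\to0$ and $F_2\to\infty$, and \eqref{eq:gap} gives $Q\to\infty$.

Suppose instead that $\lim r_2<0$, so $F_2$ is bounded above. The first identity in \eqref{eq:partials} gives
\[
h_j(k_j-l_j)=h_jk_j(2-k_j)\to0,
\]
and hence $h_j\to0$. Thus $r_1+2r_2\to0$ and $\lim r_1>0$. The same identity for any other index $i$ now gives $h_i(k_i-2)\to0$. So $h_i\to0$ and $p_i\to1$ for all $i$.

If $Q$ were bounded along a subsequence, then all $a_i$ would be bounded along it and $F_1\to0$. This contradicts $\lim r_1>0$, so $Q\to\infty$.

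To bound $F_1$, note that eventually $r_1>0$, and let $k_*>1$ solve $k_*^2-k_*=-r_1/r_2$. Then
\[
r_1+l_ir_2=r_2(k_i-k_*)(k_i+k_*-1),
\]
and the last factor exceeds one. By \eqref{eq:partials}, $a_i(k_i-k_*)\to0$ for every $i$. Hence
\[
F_2-k_*F_1=\sum_ia_ih_i(k_i-k_*)\to0 .
\]
This gives $0<F_1\le F_2+o(1)$, which proves the claim.

Now consider a run with $g_t\to0$. By the claim, $Q(W_t)$ has no limit point in $(0,\infty)$. The increments of $\log(1+Q(W_t))$ tend to zero, so it cannot have both $0$ and $\infty$ as limit points. If $Q(W_t)\to\infty$, the claim also bounds $F_1(W_t)$. \qed

\subsection{Proof of Lemma~\ref{lem:sharp}}

Let $\nu=\norm{\nabla F_1}\ge Q$ and $e=\nabla F_1/\nu$. Fix an integer $M$. For a small $\epsilon>0$, define the closed set
\[
\Sigma=\{W:\ \norm{\nabla\cL(W)}\le\epsilon,\ \ \nu(W)\ge1/\epsilon,\ \ |F_1(W)|\le M\}.
\]
All implied constants below depend only on $m$, $M$ and $\eta$.

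Since $k_j,l_j\le2$, we have $\norm{\nabla F_2}\le2\nu$. Since $|\tanh''|\le2\sech^2$ and $\sech^22b\le\sech^2b$, we have $\norm{\nabla^2F_i}=O(1+Q)$. As $\log(1+Q)$ is Lipschitz, it follows that
\begin{equation}\label{eq:secondderiv}
\norm{\nabla^2F_i}=O(\nu(W))\quad\text{within distance one of any }W\in\Sigma .
\end{equation}

Call $W,W'\in\Sigma$ \emph{linked} if $\Delta=W'-W$ satisfies
\[
0<\norm\Delta\le4\eta\epsilon\qquad\text{and}\qquad|\ip{e(W)}\Delta|\ge\norm\Delta/2 .
\]
We show that a linked pair whose images lie in $\Sigma$ stays linked and at least doubles its distance. Unmarked quantities are evaluated at $W$. We write $g=\nabla\cL(W)$, $g'=\nabla\cL(W')$ and $r_i'=r_i(W')$.

\emph{Step 1: the change in gradient.} By the mean value theorem, $r_i'-r_i=c_i(F_i(W')-F_i(W))$ with $0<c_i\le1/4$. The bound on $|F_1|$ gives $c_1\ge s'(M)$. The inequality $s'\le1-s$ gives $c_2\le\max(|r_2|,|r_2'|)$. By \eqref{eq:secondderiv},
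\begin{align*}
2(g'-g)&=\sum_i(r_i'-r_i)\nabla F_i+\sum_ir_i'\big(\nabla F_i(W')-\nabla F_i\big)\\
&=\sum_ic_i\ip{\nabla F_i}\Delta\nabla F_i+O\big(\nu^2\norm\Delta^2+\nu\norm\Delta\big).
\end{align*}
The error is $O(\epsilon\nu^2\norm\Delta)$, because $\norm\Delta\le4\eta\epsilon$ and $\epsilon\nu\ge1$.

\emph{Step 2: the main term is nearly of rank one.} Write $\nabla F_2=\alpha e+q$ with $q\perp e$, so that $|\alpha|,\norm q\le2\nu$. Project the two relations
\[
r_1\nabla F_1+r_2\nabla F_2=2g,\qquad r_1'\nabla F_1+r_2'\nabla F_2=2g'+O(\nu\norm\Delta)
\]
onto $e^\perp$. Both $|r_2|\norm q$ and $|r_2'|\norm q$ are then $O(\epsilon\nu)$, and hence so is $c_2\norm q$. Therefore
\[
g'-g=\mu\ip e\Delta e+O(\epsilon\nu^2\norm\Delta),
\qquad
\mu=\tfrac12(c_1\nu^2+c_2\alpha^2)\ge\tfrac12s'(M)\nu^2 .
\]

\emph{Step 3: expansion.} The difference of the images is $\Delta^+=\Delta-\eta(g'-g)$. Using $|\ip e\Delta|\ge\norm\Delta/2$ and $\epsilon\nu\ge1$, we obtain
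\[
\Delta^+=-\eta\mu\ip e\Delta\,\big(e+O(\epsilon)\big).
\]
For small $\epsilon$, this gives $\norm{\Delta^+}\ge2\norm\Delta$. Both gradients have norm at most $\epsilon$, so
\[
\norm{\Delta^+}\le\norm\Delta+2\eta\epsilon\le\tfrac12\norm{\Delta^+}+2\eta\epsilon,
\]
and thus $\norm{\Delta^+}\le4\eta\epsilon$. Finally, \eqref{eq:secondderiv} gives $e(\Phi_\eta(W))=e+O(\epsilon)$. So the images are linked once $\epsilon=\epsilon(m,M,\eta)$ is small enough.

\emph{Step 4: conclusion.} Let $E_M$ be the closed set of points whose entire orbit lies in $\Sigma$. No two points of $E_M$ are linked, since their distance would double forever while remaining at most $4\eta\epsilon$. By Lemma~\ref{lem:cone}, $E_M$ is null. By Lemma~\ref{lem:dichotomy}, a run with $g_t\to0$ and $Q(W_t)\to\infty$ enters some $E_M$. The union of the sets $\Phi_\eta^{-t}(E_M)$ over all $t$ and $M$ is null by Lemma~\ref{lem:null}. \qed

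\subsection{Proof of Lemma~\ref{lem:flat}}

Suppose $g_t\to0$ and $Q(W_t)\to0$. By \eqref{eq:gap}, $r_1-r_2\to\frac12$.

\emph{Step 1: each neuron vanishes or saturates.} Consider a subsequence along which $r_1,r_2$ and all $h_j$ converge.

If every $|h_j|$ has a limit below one, then every $a_j\to0$, so $(r_1,r_2)\to(0,-\frac12)$. By \eqref{eq:partials}, every $h_j\to0$.

If some $|h_j|\to1$, then $k_j\to1$, and \eqref{eq:partials} gives $r_1+r_2\to0$. Thus $(r_1,r_2)\to(\frac14,-\frac14)$, and then $h_i(1-k_i)\to0$ for every $i$.

In both cases all limits of the $h_j$ lie in $\{0,\pm1\}$. Since the steps tend to zero, each $h_j$ converges along the whole run. Let $\mathcal S$ be the set of indices with $|h_j|\to1$.

\emph{Step 2: $\mathcal S$ is empty.} Suppose not. Gradient descent commutes with the symmetry $(a_j,b_j)\mapsto(-a_j,-b_j)$, so we may assume $b_j\to+\infty$ for $j\in\mathcal S$. By Step 1, $(r_1,r_2)\to(\frac14,-\frac14)$, so $F_1\to\log3$. For $j\notin\mathcal S$ we have $a_j\to0$. For $j\in\mathcal S$ we eventually have $|a_j|(1-h_j)\le Q\to0$. Hence
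\begin{equation}\label{eq:suma}
\sum_{j\in\mathcal S}a_j\to\log3>0 .
\end{equation}

At time $t$, let $\phi(b)=\frac\eta2(r_1\tanh b+r_2\tanh2b)$, with $r_1,r_2$ held at their current values. Every neuron is updated by
\[
a_j^+=a_j-\phi(b_j),\qquad b_j^+=b_j-a_j\phi'(b_j).
\]
For all large $t$ and large $b$, we have $\phi'(b)>0$ and $\phi'(b)+|\phi''(b)|=O(\sech^2b)$.

Fix $i,j\in\mathcal S$, and put $A=a_i-a_j$ and $B=b_j-b_i$. By the mean value theorem, $A^+=A+\phi'(\zeta)B$ for some $\zeta$ between $b_i$ and $b_j$. If $b_i\le b_j$, then
\[
B^+=B+\phi'(b_j)A+a_i\big(\phi'(b_i)-\phi'(b_j)\big)=\phi'(b_j)A+(1+O(Q))B,
\]
because $|\phi''|=O(p_i)$ on $[b_i,b_j]$. If $b_j<b_i$, the symmetric computation gives $B^+=\phi'(b_i)A+(1+O(Q))B$.

So at all late steps, $(A,B)$ is multiplied by a matrix that has positive entries and tends to the identity. Such a matrix preserves the quadrants $\{A,B\ge0\}$ and $\{A,B\le0\}$. It cannot send a vector from $\{A>0>B\}$ to $\{A<0<B\}$, or conversely, because a nonzero vector has positive inner product with its image. Therefore either $A\ge0$ at all late times or $A\le0$ at all late times.

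Consequently, one fixed $j\in\mathcal S$ maximizes $a_j$ over $\mathcal S$ at all late times. By \eqref{eq:suma}, this $a_j$ is eventually positive. Then $b_j$ is eventually decreasing, which contradicts $b_j\to+\infty$.

\emph{Step 3: the origin.} Since $\mathcal S$ is empty and $Q\to0$, we have $W_t\to0$. At the origin, the only nonzero Hessian entries are $\partial_{a_j}\partial_{b_j}\cL=-\frac12$. So the Jacobian of $\Phi_\eta$ there has two orthogonal eigenspaces, with eigenvalues $1+\eta/2$ and $1-\eta/2$. Write $\Delta_1,\Delta_2$ for the corresponding components of a vector $\Delta$.

Since $|1-\eta/2|<1+\eta/2$, there is a small closed ball about the origin with the following property. If two of its points differ by $\Delta$ with $\norm{\Delta_1}\ge\norm{\Delta_2}$, then the difference of their images satisfies the same inequality, and $\norm{\Delta_1}$ grows by a factor of at least $1+\eta/4$. Two distinct such points cannot both stay in the ball forever. By Lemma~\ref{lem:cone}, the points whose orbits stay in the ball form a null set. Lemma~\ref{lem:null} completes the proof. \qed

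\subsection{Proof of Lemma~\ref{lem:drive}}

\emph{Location of the sublevel set.} We have $F_2=qF_1$, where $q=(1+\beta)s((1+\beta)u)/s(u)$. Since $s(z)$ is increasing and $e^{-z}s(z)$ is decreasing, $q\ge\min(1,e^{\beta u})$. If $u\ge-4$, then $q^2\ge e^{-1}$, and
\[
4\cL\ge(F_1-1)^2+q^2F_1^2\ge\frac{q^2}{1+q^2}\ge\frac1{1+e}>\frac14 .
\]
So $\cL\le1/16$ forces $u<-4$. It also forces $F_1\ge1/2$.

Since $|\sigma(u)|\le|u|e^{-|u|}\le e^{-|u|/2}$, we obtain $|P|\ge\frac12e^{|u|/2}>1$. This is the stated bound on $|u|$. It also gives $v^2\le2\omega(v)\le8\cL/P^2\le1$ and
\begin{equation}\label{eq:F2}
F_2^2\ge\tfrac14e^{-2\beta|u|}\ge\tfrac14(2|P|)^{-4\beta}\ge\tfrac18|P|^{-4\beta}.
\end{equation}

\emph{Properties of $Z_\ell$.} We compute
\[
\lambda(z)=\frac1z+\frac1{1+e^z},\qquad\lambda'(z)=-\frac1{z^2}-\frac{e^z}{(1+e^z)^2}<0 .
\]
For $z\le-4$, we have $\frac12\le\lambda\le1$ and $|\lambda'|\le\frac14$. Hence $Z_\ell\le w_\ell^2/2+2|u|$ and $\partial_u^2Z_\ell=\lambda'/\lambda^2\ge-1$. The Hessian of $Z_\ell$ is diagonal, so $\nabla^2Z_\ell\succeq-I$.

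\emph{The two inequalities.} From \eqref{eq:lossB},
\begin{equation}\label{eq:omega}
v\,\omega'(v)\ge2\omega(v)\ge v^2 .
\end{equation}
Differentiating the loss gives
\begin{align*}
w_\ell\,\partial_{w_\ell}\cL&=\tfrac12\big[(F_1-1)F_1+F_2^2+P^2\omega(v)\big],\\
\frac{\partial_u\cL}{\lambda(u)}&=\tfrac12\Big[(F_1-1)F_1+(1+\beta)\frac{\lambda((1+\beta)u)}{\lambda(u)}F_2^2\Big],\\
v\,\partial_v\cL&=\tfrac14P^2v\,\omega'(v)\ge\tfrac12P^2\omega(v).
\end{align*}
Since $\lambda$ is decreasing, $\lambda((1+\beta)u)\ge\lambda(u)$. Therefore
\[
-\ip{\nabla Z_\ell}{\nabla\cL}=\frac{\partial_u\cL}{\lambda(u)}+v\,\partial_v\cL-w_\ell\,\partial_{w_\ell}\cL\ge\frac\beta2F_2^2 .
\]
Together with \eqref{eq:F2}, this proves \eqref{eq:drive}. For \eqref{eq:gradlower}, choose $\ell$ with $|w_\ell|\le|P|^{1/(L-1)}$. Then $\norm{\nabla Z_\ell}\le3+|w_\ell|\le4|P|^{1/(L-1)}$, and we apply the Cauchy--Schwarz inequality to \eqref{eq:drive}. \qed

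\subsection{Proof of Theorem~\ref{thm:threshold}}

\paragraph{Part (i).}
Take $c\le1$. We prove by induction that
\begin{equation}\label{eq:descent}
\cL(W_{t+1})\le\cL(W_t)-\tfrac12\eta_t\norm{g_t}^2 .
\end{equation}
Suppose this holds before time $t$. Then $\cL(W_t)\le\cL(W_0)$, and the Cauchy--Schwarz inequality gives
\[
\norm{W_t-W_0}^2\le2\cL(W_0)\tau_t\le2L\,\cL(W_0)\,t^{1/L}.
\]
Set $\Lambda_t=K(1+\cL(W_0)^{1/2})(2+2\norm{W_t})^{2L-2}$. Then $\Lambda_t+\cL(W_0)\le C_1(t+1)^{1-1/L}$, where $C_1\ge1$ depends only on the problem and the set of initializations. By \eqref{eq:smooth}, for $\norm\Delta\le1$,
\[
0\le\cL(W_t+\Delta)\le\cL(W_t)+\ip{g_t}\Delta+\tfrac12\Lambda_t\norm\Delta^2 .
\]
A unit vector $\Delta$ opposite to $g_t$ shows that $\norm{g_t}\le\cL(W_0)+\Lambda_t/2$. If $c\le c_0=1/C_1$, then $\eta_t\norm{g_t}\le1$ and $\eta_t\Lambda_t\le1$. Taking $\Delta=-\eta_tg_t$ now gives \eqref{eq:descent}. Summing over $t$ proves part (i).

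\paragraph{Part (ii).}
Let $u_t,v_t,P_t$ denote the values at $W_t$. By Lemma~\ref{lem:null}, for almost every $W_0$ we have $v_t\ne0$ for all $t$. Fix such a run, and suppose that $\cL(W_t)\le1/16$ for all $t\ge t_0$. The update of $v$ is
\[
v_{t+1}=v_t\Big(1-\frac{\eta_tP_t^2}4\cdot\frac{\omega'(v_t)}{v_t}\Big).
\]
By \eqref{eq:omega}, $|v_{t+1}|\ge2|v_t|$ whenever $\eta_tP_t^2\ge12$. Since $0<|v_t|\le1$ for $t\ge t_0$, we conclude that
\begin{equation}\label{eq:notinfty}
\eta_tP_t^2\not\to\infty .
\end{equation}

If $\gamma=0$, take $\beta=1/8$. By \eqref{eq:gradlower}, $g_t\to0$ would force $|P_t|\to\infty$, which contradicts \eqref{eq:notinfty}.

Now let $0<\gamma<1-1/L$. Choose $\beta\in(0,1/8]$ so small that $\rho=1-\gamma-4\beta(L-1)$ satisfies
\begin{equation}\label{eq:rho}
\rho>1-\frac{3\gamma}2\qquad\text{and}\qquad(L-1)\rho>\gamma .
\end{equation}
This is possible because both inequalities are strict at $\beta=0$.

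Suppose for contradiction that $G_T=O(T^{\gamma/2})$. Since $\tau_T=\Theta(T^{1-\gamma})$, this means
\[
\sum_{t<T}\eta_t\norm{g_t}^2=O(T^{1-\gamma/2}).
\]
The Cauchy--Schwarz inequality then gives $\norm{W_T}=O(T)$. Hence $|P_T|=O(T^{L-1})$ and, by Lemma~\ref{lem:drive}, $|u_T|=O(\log T)$.

For $t\ge t_0$, the segment from $W_t$ to $W_{t+1}$ lies in $\{u\le-4\}$. Lemma~\ref{lem:drive} and Taylor's formula give
\[
Z_\ell(W_T)-Z_\ell(W_{t_0})\ge\frac\beta{16}\sum_{t_0\le t<T}\eta_t|P_t|^{-4\beta}-\frac12\sum_{t<T}\eta_t^2\norm{g_t}^2 .
\]
The first sum is $\Omega(T^\rho)$. In the second sum, the block $2^k\le t+1<2^{k+1}$ contributes $O(2^{-k\gamma}\,2^{k(1-\gamma/2)})$. The second sum is therefore
\[
O\big(T^{\max(0,\,1-3\gamma/2)}\log T\big)=o(T^\rho),
\]
by \eqref{eq:rho}. So $Z_\ell(W_T)=\Omega(T^\rho)$.

Since $Z_\ell\le w_\ell^2/2+2|u|$, we have $w_\ell^2=\Omega(T^\rho)$ at time $T$ for every $\ell\ge2$. Thus
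\[
\eta_TP_T^2=\Omega\big(T^{(L-1)\rho-\gamma}\big)\to\infty,
\]
which contradicts \eqref{eq:notinfty}. \qed

\subsection{Proof of Theorem~\ref{thm:cap}}

For fixed learning rates, the absolute Jacobian determinant of $W_0\mapsto W_T$ is
\[
X_T=\prod_{t<T}\big|\det\big(I-\eta_t\nabla^2\cL(W_t)\big)\big| .
\]
We bound $X_T$ from above by counting preimages, and from below using the randomization.

\emph{Upper bound.} By Lemma~\ref{lem:tame}, each point has at most $D^T$ preimages at which $X_T\ne0$. The area formula gives
\[
\int_{\R^N}\frac{X_T}{(1+\norm{W_T})^{N+1}}\,dW_0\le D^T\int_{\R^N}\frac{dV}{(1+\norm V)^{N+1}},
\]
and the last integral is finite. Multiply by $(2D)^{-T}$ and sum over $T$. The resulting series is integrable, so for almost every $W_0$,
\begin{equation}\label{eq:upper}
\sup_T\frac{X_T}{(2D)^T(1+\norm{W_T})^{N+1}}<\infty .
\end{equation}
By Fubini's theorem, for almost every $W_0$ this holds almost surely under \eqref{eq:jitter}.

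\emph{Lower bound.} Let $\xi$ be uniform on $[1,1+\delta]$ and put $C_\delta=\sqrt{40/\delta}$. For every real $\mu$,
\begin{equation}\label{eq:moment}
\E\,|1-\xi\mu|^{-1/2}\le C_\delta(1+|\mu|)^{-1/2}.
\end{equation}
For $|\mu|\le1/4$, this follows from $|1-\xi\mu|\ge1/2$. For $|\mu|>1/4$, it follows from $\E\,|\xi-1/\mu|^{-1/2}\le\sqrt{8/\delta}$ and $1+|\mu|\le5|\mu|$.

Let $\theta=1/(2N)$, and let $\mu_1,\dots,\mu_N$ be the eigenvalues of $\bar\eta_t\nabla^2\cL(W_t)$. These depend only on $W_0$ and $\xi_0,\dots,\xi_{t-1}$. H\"older's inequality and \eqref{eq:moment} give
\[
\E\Big[\prod_i|1-\xi_t\mu_i|^{-\theta}\ \Big|\ \xi_0,\dots,\xi_{t-1}\Big]
\le C_\delta\prod_i(1+|\mu_i|)^{-\theta}
\le C_\delta\big(1+\bar\eta_tS(W_t)\big)^{-\theta}.
\]
Hence, for every $W_0$, the process
\[
C_\delta^{-T}X_T^{-\theta}\prod_{t<T}\big(1+\bar\eta_tS(W_t)\big)^\theta
\]
is a nonnegative supermartingale, and so it is almost surely bounded. Raise it to the power $2N$, multiply by the ratio in \eqref{eq:upper}, and take logarithms. This proves the theorem with $C=\log(2D)+2N\log C_\delta$. \qed

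\subsection{Proof of Corollary~\ref{cor:deep}}

The network has the form of Problem A with $a=w_L\cdots w_2$, so \eqref{eq:gap} still holds. Suppose the predictions converge to the labels. Then $F_1\to0$ and $F_2\to\infty$, so $Q\to\infty$. For an index $j$ attaining $Q$,
\[
S\ge\partial_{b_j}^2\cL\ge\tfrac12s'(F_1)Q^2-O(Q)\to\infty .
\]
If $g_t$ is also bounded, then $\norm{W_T}=O(T)$. This contradicts the conclusion of Theorem~\ref{thm:cap}. \qed

\subsection{Proof of Lemma~\ref{lem:coercive}}

Write $F_i=\sum_ja_j\sigma(\ip{b_j}{x_i})$, so that
\[
\norm{\nabla F_i}^2=\sum_j\Big[\sigma(\ip{b_j}{x_i})^2+a_j^2\,\sigma'(\ip{b_j}{x_i})^2\norm{x_i}^2\Big].
\]
By compactness of the unit sphere, there is $\alpha>0$ such that every $b$ has a curved example with $\ip b{x_i}\ge\alpha\norm b$ and $\norm{x_i}\ge\alpha$. All three activations satisfy $\sigma(z)\ge z/2$ and $\sigma'(z)\ge1/2$ for $z\ge0$. Choosing such an example for each neuron gives
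\[
\sum_{i\text{ curved}}\norm{\nabla F_i}^2\ge\tfrac14\alpha^2\norm W^2 .
\]

On $\{\cL\le M\}$, every $|J_i'(F_i)|$ is bounded and every $J_i''(F_i)$ is nonnegative. For a curved example, $F_i$ is bounded, so $J_i''(F_i)$ has a positive lower bound. Since $\sigma'$ and $\sigma''$ are bounded, $\norm{\nabla^2F_i}=O(1+\norm W)$. Hence, for positive constants $c',C'$ depending on $M$,
\[
N\,S(W)\ge\operatorname{tr}\nabla^2\cL=\frac1n\sum_i\Big[J_i''\norm{\nabla F_i}^2+J_i'\operatorname{tr}\nabla^2F_i\Big]\ge c'\norm W^2-C'(1+\norm W).
\]
This proves the lemma. \qed

\subsection{Proof of Corollary~\ref{cor:general}}

Suppose the loss is bounded along the run. Then $\norm{g_t}=O(1+\norm{W_t})$. Since the learning rates are bounded, $\log(1+\norm{W_T})=O(T)$. Lemma~\ref{lem:coercive} gives
\[
1+\bar\eta_t\norm{W_t}^2=O\big(1+\bar\eta_tS(W_t)\big).
\]
Part (i) now follows from Theorem~\ref{thm:cap}.

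For part (ii), $\cL^*$ is not a value of $\cL$. By Lemma~\ref{lem:tame}, we can choose $\varepsilon_0>0$ so that $\Omega=\{\cL\le\cL^*+\varepsilon_0\}$ contains no critical point. If the run is outside $\Omega$ infinitely often, both assertions hold.

Otherwise, the run eventually stays in $\Omega$ and its loss is bounded. By part (i) and Markov's inequality, there is $R$ such that at least half of $W_0,\dots,W_{T-1}$ lie in the compact set $\Omega\cap\{\norm W\le R\}$ for all large $T$. On this set, both $\cL-\cL^*$ and $\norm{\nabla\cL}$ have positive lower bounds. The first bound gives $\cL(W_t)\not\to\cL^*$. The second gives $\liminf_TG_T>0$, because any two learning rates differ by a factor of at most two. \qed

\end{document}
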